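\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks[4]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bPhi}{\overline{\Phi}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title[Gaussian tails in joint robust estimation]{Gaussian tails in joint robust estimation: what knowing the variance is worth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tuning-free estimators of the mean and variance of a heavy-tailed law are known to match, to first order, the deviation bounds of an oracle that is given the variance. This paper asks whether they still match the oracle when the standardized error must have Gaussian tail probabilities with vanishing relative error. They do not, and we determine the gap exactly.

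Under a $2\beta$-th moment bound, $\beta>1$, the best tuning-free estimator is Gaussian up to $x$ standard errors precisely when $x^2=o(n^{(\beta-1)/\beta})$. An oracle reaches the whole range $x^2=o(n)$, and for this it needs only a bound on the moment $X^2\log^\alpha|X|$ with some $\alpha>1$. For $\alpha\le1$ its range collapses to $x^2=o(\log^\alpha n)$, and its advantage disappears. We also find the exact range when the variance is known to any given accuracy.

Both optimal estimators come from one random signed density $F$. The tuning-free estimator is drawn from the positive part of $F$, and the oracle estimator from its square.
\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Robust estimators for heavy-tailed data are usually compared through deviation bounds. By this standard, knowing the variance is worth almost nothing. Let $X_1,\dots,X_n$ be i.i.d.\ with mean $\mu$, variance $\sigma^2$ and a finite $2\beta$-th moment, $\beta\in(1,2]$. Li, Liu, Sun and Xu \cite{LLSX25} couple two Catoni type equations, one for the location and one for the scale. They show that for $n\ge C[1+\log(\epsilon^{-1})]$, with probability at least $1-6\epsilon$, there is a solution $(\hat\theta,\hat v)$ with
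\begin{equation}\label{e:LLSX}
|\hat\theta-\mu|\le(1+Cr)\,\sigma\sqrt{\frac{2\log(\epsilon^{-1})}{n}},\qquad
\Big|\frac{\hat v}{\sigma}-1\Big|\le Cr,\qquad r=\Big(\frac{\log(\epsilon^{-1})}{n}\Big)^{\frac{\beta-1}{\beta}}.
\end{equation}
To first order, the bound on $\hat\theta$ is the one that Catoni \cite{Ca12} obtains with $\sigma$ known. Lee and Valiant \cite{LV22} reach the same leading constant with only two moments.

A joint estimator is often used for more than a deviation bound. One forms the standardized error
\begin{equation}\label{e:T}
T_n=\frac{\sqrt n\,(\hat\theta-\mu)}{\hat v}
\end{equation}
and reads confidence levels and $p$-values from the normal table. At the very small levels met in multiple testing, this is accurate only if $\PP(T_n>x)/(1-\Phi(x))$ is close to one. We call a range of $x$ on which this ratio tends to one a \emph{Gaussian zone}, and we ask:
\begin{quote}
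\emph{How long can the Gaussian zone of a joint estimator be, and can an oracle that knows $\sigma$ do better than every tuning-free estimator?}
\end{quote}

\subsection{Gaussian zones of classical and Catoni estimators}

For the sample mean with known variance, polynomial moments give a zone of order $\sqrt{\log n}$. Even for bounded variables, skewness ends the zone at $o(n^{1/6})$ by Cram\'er's theorem; see \cite{Pe75}. For Student's statistic and $2\beta\in(2,3]$, Jing, Shao and Wang \cite{JSW03} proved the relative error bound $O((1+x)^{2\beta}n^{1-\beta})$ in the range where it is small. Further moments do not remove the $n^{1/6}$ barrier for that statistic. Skewness-corrected expansions \cite{GSS22} and bootstrap calibration \cite{LS14} go as far as $o(n^{1/4})$ under stronger moment conditions.

The closest work on robust estimators is by Cai, Li and Xu \cite{CLX26}. For Catoni's estimator with known variance, they obtain a zone of order $n^{1/6}$ when $\E e^{t\sqrt{|X_1|}}<\infty$ for some $t>0$. With the sample variance and suitable tuning, they obtain the zone of \cite{JSW03}. All these results concern particular statistics, and in them an estimated variance does at least as well as the true one. We shall see that the order is reversed for optimal estimators.

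\subsection{Calibrated inference and estimators with a prescribed law}

Another line of work constructs confidence intervals whose error probability is \emph{at most} the nominal level, with asymptotically efficient or rate-optimal length. See Romano and Wolf \cite{RW00} and, for heavy tails, Ramdas and Martinez-Taboada \cite{RM26} and Hammouda, Minsker and Ndaoud \cite{HMN26}. A Gaussian zone asks for equality up to a factor $1+o(1)$, simultaneously at all levels in the zone.

Estimators with a prescribed error law are known in parametric models; an example is M.~Huber's estimator of a Bernoulli mean \cite{Hu17}. We borrow two devices from nearby areas. The first is the Poisson product estimator of an exponential, used in exact simulation \cite{BPRF06}. The second is to solve an unbiasedness equation with a signed kernel and then keep its positive part, as Lou, Bresler and Pananjady \cite{LBP24,LBP25} do for reductions between parametric models.

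\subsection{Our contributions and methods}

Theorem \ref{thm:main} answers the question by a necessary and sufficient condition. It rests on three results.

\smallskip
\noindent\textbf{(i) An oracle estimator that is Gaussian up to $o(\sqrt n)$.}\enspace
If $\sigma$ is known, one explicit estimator has the zone $x=o(\sqrt n)$ for every law with $\E X_1^2\log^+|X_1|<\infty$ (Theorem \ref{thm:oracle}). Its standard error exceeds $\sigma/\sqrt n$ by an arbitrarily small fraction. No symmetry, smoothness or higher moment is needed. This is our principal result. We know of no earlier estimator with such a zone, even for bounded observations.

\smallskip
\noindent\textbf{(ii) The optimal relative error without the variance.}\enspace
A tuning-free estimator has relative error $O((1+x)^{2\beta}n^{1-\beta})$ for every $\beta>1$, where the bound of \cite{JSW03} stops at $\beta=3/2$ (Theorem \ref{thm:free}). In particular, $T_n$ is within $O(n^{1-\beta})$ of the normal law in total variation. The relative error bound is optimal for each $x\ge1$ in the zone (Theorem \ref{thm:lower}).

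\smallskip
\noindent\textbf{(iii) Two sharp thresholds for the oracle's advantage.}\enspace
Prior information on $\sigma^2$ lengthens the zone exactly when its relative accuracy is $o(n^{-(\beta-1)/\beta})$. This is the exponent of the variance bound in \eqref{e:LLSX}. Under a bound on the moment $X^2\log^\alpha|X|$, exact knowledge of $\sigma$ helps if and only if $\alpha>1$.

\smallskip
The mechanism is simple. Estimating a Gaussian tail without bias amounts to giving a rescaled observation $a$ the weight $1+ua$, where $u$ grows with $x$. The mean of this weight does not involve $\sigma$, but the weight is negative for $a<-1/u$, and such observations end the zone. The weight $(1+ua)^2$, a relative of Catoni's polynomial $1+t+t^2/2$, is never negative, but its mean involves $\sigma^2$. The logarithmic moment enters through a size-biasing argument in the spirit of \cite{LPP95}. The lower bounds use rare atoms, an idea that goes back to Bahadur and Savage \cite{BS56}.

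Section \ref{s:main} contains the constructions and the theorems. Appendix \ref{s:aux} gathers auxiliary lemmas, and Appendices \ref{s:oracle}--\ref{s:lower} give the proofs. The results are theoretical: we do not optimize constants, and we report no simulations.

\subsection{Notation}

For a law $P$ with mean $\mu$ and variance $\sigma^2\in(0,\infty)$, put $\xi=(X_1-\mu)/\sigma$ and $\zeta=1+|\xi|$. We write $\phi$ for the standard normal density and $\bPhi=1-\Phi$, and we use the standard bounds
\begin{equation}\label{e:Mills}
x\bPhi(x)\le\phi(x)\le(1+x)\bPhi(x),\qquad x\ge0.
\end{equation}
The positive and negative parts of $f$ are $f^+$ and $f^-$. The positive constants $c,C$ may change from line to line.

\section{Gaussian zones of joint robust estimations}\label{s:main}

We state the characterization in Section \ref{ss:zones} and describe the common construction in Section \ref{ss:F}. The two estimators are given in Sections \ref{ss:oracle} and \ref{ss:free}.

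\subsection{The attainable zones}\label{ss:zones}

A \emph{joint estimator} is a possibly randomized statistic $(\hat\theta,\hat v)$ with values in $\R\times(0,\infty)$. With $T_n$ as in \eqref{e:T}, its relative error under $P$ is
\[
R_n(x;P)=\max_{\pm}\Big|\frac{\PP_P(\pm T_n>x)}{\bPhi(x)}-1\Big|.
\]
One can make $T_n$ nearly Gaussian by adding a huge Gaussian noise and reporting a huge $\hat v$, so the size of $\hat v$ must be controlled too. We say that a sequence $x_n$ is \emph{attainable} for the classes $\mathcal P_n$ if, for every $\eta>0$, there are joint estimators with
\begin{equation}\label{e:attain}
\sup_{P\in\mathcal P_n}\ \sup_{0\le x\le x_n}R_n(x;P)\to0,\qquad
\sup_{P\in\mathcal P_n}\PP_P\big(\hat v>(1+\eta)\sigma\big)=o\big(\bPhi(x_n)\big).
\end{equation}
We consider the moment classes
\begin{align*}
\mathcal M^{\rm pow}_{\beta,\kappa}&=\{P:\E|\xi|^{2\beta}\le\kappa\},&&\beta>1,\ \kappa>1,\\
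\mathcal M^{\rm log}_{\alpha,\kappa}&=\{P:\E\,\xi^2(\log^+|\xi|)^\alpha\le\kappa\},&&\alpha>0,\ \kappa>0.
\end{align*}
Prior information on the variance is expressed, after a change of units, by $|\sigma^2-1|\le\omega_n$. Thus $\omega_n=0$ is the oracle problem and $\omega_n=\infty$ is the tuning-free problem.

\begin{thm}\label{thm:main}
Let $x_n\to\infty$, $\omega_n\in[0,\infty]$ and $\mathcal P_n=\{P\in\mathcal M:|\sigma^2-1|\le\omega_n\}$.
\begin{itemize}
\item[(a)] If $\mathcal M=\mathcal M^{\rm pow}_{\beta,\kappa}$, then $x_n$ is attainable if and only if
\[
x_n^2\big(n^{-1}+\min\{\omega_n,\ n^{-(\beta-1)/\beta}\}\big)\to0.
\]
\item[(b)] If $\mathcal M=\mathcal M^{\rm log}_{\alpha,\kappa}$ with $\alpha>1$, then $x_n$ is attainable if and only if
\[
x_n^2\big(n^{-1}+\min\{\omega_n,\ (\log n)^{-\alpha}\}\big)\to0.
\]
\item[(c)] If $\mathcal M=\mathcal M^{\rm log}_{\alpha,\kappa}$ with $\alpha\le1$, then, whatever $\omega_n$ is, $x_n$ is attainable if and only if
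\[
x_n^2(\log n)^{-\alpha}\to0.
\]
\end{itemize}
\end{thm}

The level at the end of the zone is $\epsilon=\bPhi(x_n)$, and $x_n^2\sim2\log(\epsilon^{-1})$. In the two extreme cases, the attainable values of $\log(\epsilon^{-1})$ are therefore as follows.

\begin{center}
\begin{tabular}{lcc}
\toprule
Bounded moment & $\sigma$ unknown & $\sigma$ known\\
\midrule
$|\xi|^{2\beta}$, $\beta>1$ & $o(n^{(\beta-1)/\beta})$ & $o(n)$\\
$\xi^2(\log^+|\xi|)^\alpha$, $\alpha>1$ & $o(\log^\alpha n)$ & $o(n)$\\
$\xi^2(\log^+|\xi|)^\alpha$, $\alpha\le1$ & $o(\log^\alpha n)$ & $o(\log^\alpha n)$\\
\bottomrule
\end{tabular}
\end{center}

\noindent Theorem \ref{thm:main} is proved in Appendix \ref{s:lower}.

\subsection{A random signed density}\label{ss:F}

Fix $\eta\in(0,1)$ and put
\[
\gamma=\eta/20,\qquad n_0=\lfloor\gamma n\rfloor,\qquad \lambda=(1-2\gamma)n.
\]
The first $n_0$ observations provide a centre $m$ and a scale $s>0$, specified below. Draw an independent Poisson variable $N$ with mean $\lambda$, and set
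\begin{equation}\label{e:F}
a_i=\frac{\sqrt n\,(X_{n_0+i}-m)}{\lambda s}\quad(1\le i\le N),\qquad
F=\prod_{i=1}^N\Big(1-a_i\frac{\mathrm d}{\mathrm dy}\Big)\phi .
\end{equation}
The function $F$ is a polynomial times $\phi$. It integrates to one, but it can change sign. Both estimators have the form
\begin{equation}\label{e:theta}
\hat\theta=m+sY/\sqrt n,
\end{equation}
where $Y$ is drawn from a probability law built from $F$. If $N>n-n_0$, we simply set $Y=0$. Neither estimator depends on a confidence level or on a moment assumption.

\subsection{Oracle estimation}\label{ss:oracle}

Suppose that a nominal value $\sigma_0$ of $\sigma$ is given. For the centre we use the interval construction of Devroye et al.\ \cite{DLLO16}. For $1\le k\le n_0$, let $m_k$ be the median of the means of $k$ disjoint blocks of size $\lfloor n_0/k\rfloor$ from the first $n_0$ observations. Let $I_k$ be the closed interval with centre $m_k$ and radius $4\sigma_0\sqrt{k/n_0}$. Take the least $k$ for which $\bigcap_{j\ge k}I_j$ is nonempty, and let $m$ be the midpoint of this intersection. Put
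\[
s^2=(1+\eta)\sigma_0^2,\qquad W_0=\frac{n\sigma_0^2}{\lambda s^2},\qquad \hat v^2=\frac{1+W_0}{2}\,s^2 .
\]
Then $\hat v$ is deterministic and $\sigma_0^2\le\hat v^2\le(1+\eta)\sigma_0^2$. Finally, define
\begin{equation}\label{e:G}
G=2\sqrt{\pi(1-W_0)}\;F^2,\qquad Z=\int_\R G(y)\dd y .
\end{equation}
The law of $Y$ is $G(y)\dd y$, with its total mass corrected in the middle:
\begin{itemize}
\item if $Z\le1$, add an atom of mass $1-Z$ at the median of $G/Z$;
\item if $Z>1$, delete the interval that leaves mass $1/2$ on each side.
\end{itemize}
Unlike division by $Z$, this correction leaves the tails of $G$ unchanged.

\begin{thm}\label{thm:oracle}
Let $P$ be any law with $|\sigma^2/\sigma_0^2-1|\le\omega$, and for $x\ge0$ put
\[
L_n(x)=\E\Big[\zeta^2\min\Big\{(1+x)^2,\ \log\Big(1+\frac{(1+x)\zeta}{\sqrt n}\Big)\Big\}\Big].
\]
There are constants $c,C>0$, depending only on $\eta$, such that the estimator above satisfies
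\[
R_n(x;P)\le C\big\{L_n(x)+\omega(1+x)^2\big\}^{c}
\]
whenever the quantity in braces is at most $c$.
\end{thm}

In particular, let $\sigma=\sigma_0$ and $\E\,\xi^2\log^+|\xi|<\infty$. By dominated convergence, $R_n(x;P)\to0$ uniformly on $[0,x_n]$ for every $x_n=o(\sqrt n)$. This statement about a fixed law is consistent with Theorem \ref{thm:main}(c), because $\xi^2\log^+|\xi|$ is not uniformly integrable over $\mathcal M^{\rm log}_{1,\kappa}$. Theorem \ref{thm:oracle} is proved in Appendix \ref{s:oracle}.

\subsection{Tuning-free estimation}\label{ss:free}

Cut the first $n_0$ observations into $\lfloor n_0/\lceil\log n\rceil\rfloor$ blocks of size $\lceil\log n\rceil$. Let $m$ be the median of the block means, and let $s_0^2$ be the median of the empirical variances of the blocks (put $s_0=1$ if this median is zero). Set
\[
\hat v=s=\sqrt{1+\eta}\;s_0,
\]
and draw $Y$ from the density $\tilde F=F^+/\int F^+$.

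\begin{thm}\label{thm:free}
Let $p>2$, and let $\mathcal M$ be a class of laws over which $\xi^2$ is uniformly integrable. Put
\[
J_n(x)=n\,\E\min\Big\{\frac{(1+x)\zeta}{\sqrt n},\ \Big(\frac{(1+x)\zeta}{\sqrt n}\Big)^p\Big\}.
\]
There are $c=c(\eta)$, $C=C(p,\eta)$ and $n_1=n_1(\mathcal M,p,\eta)$ such that the following holds for $n\ge n_1$ and $P\in\mathcal M$. With probability at least $1-e^{-cn/\log n}$, we have $\sigma\le\hat v\le(1+\eta)\sigma$. Moreover, for $0\le x\le\sqrt n/\log n$ and every Borel set $B\subset\{t:|t|\ge x\}$,
\[
\Big|\PP_P(T_n\in B)-\int_B\phi(t)\dd t\Big|\le\big(e^{CJ_n(x)}-1\big)\bPhi(x).
\]
\end{thm}

On $\mathcal M^{\rm pow}_{\beta,\kappa}$, the choice $p=2\beta$ gives
\begin{equation}\label{e:Jpow}
J_n(x)\le 4^{\beta}\kappa\,(1+x)^{2\beta}n^{1-\beta}.
\end{equation}
With four moments, for instance, the interval $\hat\theta\pm x\hat v/\sqrt n$ has coverage error $O(\kappa/n)$, lattice laws included. The next theorem shows that \eqref{e:Jpow} has the right order in $x$, $n$ and $\kappa\ge2$, even if $\hat v$ may exceed $\sigma$ by any fixed factor.

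\begin{thm}\label{thm:lower}
Let $A\ge1$, $\omega\in[0,\infty]$, $1\le x\le\sqrt n$ and $\mathcal P=\{P\in\mathcal M^{\rm pow}_{\beta,\kappa}:|\sigma^2-1|\le\omega\}$. Every joint estimator satisfies
\[
\sup_{P\in\mathcal P}\ \sup_{0\le t\le x}R_n(t;P)+\sup_{P\in\mathcal P}\frac{\PP_P(\hat v>A\sigma)}{\bPhi(x)}
\ge c\min\big\{1,\ \omega x^2,\ (\kappa-1)x^{2\beta}n^{1-\beta}\big\},
\]
where $c=c(A,\beta)>0$.
\end{thm}

Theorems \ref{thm:free} and \ref{thm:lower} are proved in Appendices \ref{s:free} and \ref{s:lower}, respectively.

\begin{rem}
Theorem \ref{thm:main} remains true for nonrandomized estimators, because the order of the observations supplies the randomness. Hold out a further fraction $\gamma$ of the sample, which multiplies $\hat v$ by $1+O(\gamma)$. As in von Neumann's procedure \cite{vN51}, the signs of the nonzero differences $X_{2j}-X_{2j-1}$ in this part are independent fair bits. Uniform integrability bounds $\PP(X_1\ne X_2)$ from below. Hence at least $2cn$ bits are available, except with exponentially small probability. Generate $\min\{N,n+1\}$ and $Y$ by quantile transforms, with $cn$ bits each. Every tail probability of $T_n$ then changes by an exponentially small amount, which is negligible when $x_n=o(\sqrt n)$.
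\end{rem}

\appendix

\section{Auxiliary lemmas}\label{s:aux}

In Appendices \ref{s:aux}--\ref{s:free}, constants depend only on $\gamma$, and on $p$ where it appears.

Let $a_1,\dots,a_N$ be the points of a Poisson process on $\R$ with finite intensity $\nu$, and put
\[
\delta=\int a\dd\nu,\qquad W=\int a^2\dd\nu .
\]
We use three standard facts; see \cite{LP17} for the first two. Here $H\ge0$ is any functional of the process.
\begin{itemize}
\item[(P1)] For $f\in L^1(\nu)$ we have $\E\prod_if(a_i)=\exp\int(f-1)\dd\nu$. If $f\ge0$, then
\[
\E\Big[H\prod_if(a_i)\Big]=\exp\Big(\int(f-1)\dd\nu\Big)\,\E_{f\nu}H,
\]
where $\E_{f\nu}$ refers to the Poisson process with intensity $f\nu$.
\item[(P2)] (Mecke's formula.) For $f\ge0$ we have $\E[H\sum_if(a_i)]=\int f(a)\,\E H^{+a}\,\nu(\mathrm da)$, where $H^{+a}$ is $H$ evaluated after adding the point $a$.
\item[(P3)] (Rosenthal's and Bernstein's inequalities.) Let $|f|\le b$ and $\Sigma=\sum_if(a_i)-\int f\dd\nu$. For $q\ge2$ and $t>0$,
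\[
\E|\Sigma|^q\le C_q\Big[\int|f|^q\dd\nu+\Big(\int f^2\dd\nu\Big)^{q/2}\Big],\qquad
\PP(\Sigma\ge t)\le\exp\Big(-\frac{t^2/2}{\int f^2\dd\nu+bt/3}\Big).
\]
\end{itemize}

Integration by parts in \eqref{e:F} gives $\int e^{zy}F(y)\dd y=e^{z^2/2}\prod_i(1+za_i)$ for complex $z$. Fix any real $u$ and write $z=u+\mathrm it$. Fourier inversion and Plancherel's identity yield
\begin{align}
F(y)&=\frac1{2\pi}\int e^{-zy+z^2/2}\prod_i(1+za_i)\dd t,\label{e:inv}\\
\int e^{2uy}F(y)^2\dd y&=\frac1{2\pi}\int e^{u^2-t^2}\prod_i|1+za_i|^2\dd t.\label{e:Planch}
\end{align}
We also use the elementary bound
\begin{equation}\label{e:elem}
|1+za|^2=1+2ua+|z|^2a^2\le\exp\big(2ua+|z|^2a^2\big).
\end{equation}

\begin{lem}\label{lem:mom}
Suppose that $W\le1-2\gamma$. Then
\[
\E F(y)=\phi(y-\delta),\qquad
\E F(y)^2=\frac{1}{2\pi\sqrt{1-W^2}}\exp\Big(-\frac{(y-\delta)^2}{1+W}\Big),
\]
and $\E F'(y)^2\le C\big(1+(y-\delta)^2\big)\E F(y)^2$.
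\end{lem}

\begin{proof}
Let $\Pi(t)=\prod_i(1+\mathrm ita_i)$. By (P1),
\[
\E\Pi(t)=e^{\mathrm it\delta},\qquad \E\Pi(t)\Pi(t')=e^{\mathrm i(t+t')\delta-tt'W},\qquad \E|\Pi(t)|^2=e^{t^2W}.
\]
Insert the first two identities in \eqref{e:inv} with $u=0$. The third identity, the Cauchy--Schwarz inequality and $W<1$ justify Fubini's theorem. We obtain $\E F(y)=\phi(y-\delta)$. We also find that $\E F(y)F(y')$ is the bivariate normal density with means $\delta$, unit variances and correlation $W$. Evaluating this density and its mixed derivative at $y'=y$ gives the other two claims.
\end{proof}

The next lemma is deterministic.

\begin{lem}\label{lem:pos}
Suppose that $\sum_ia_i^2\le1-\gamma$. Put $h=\max_i|a_i|$ and $\chi(u)=u+\sum_ia_i/(1+ua_i)$. There is $c_*=c_*(\gamma)>0$ such that:
\begin{itemize}
\item[(i)] if $h|u|\le c_*$ and $h(1+|y-\chi(u)|)\le c_*$, then $F(y)>0$;
\item[(ii)] $\int F^-\le Ch^p$ for every $p>2$.
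\end{itemize}
\end{lem}

\begin{proof}
If $h=0$ or there are no points, then $F=\phi$. Assume that $h>0$.

(i) Take $c_*\le\gamma^2/16$. If $h|w|\le\gamma/4$, then
\[
\sum_i\frac{a_i^2}{(1+wa_i)^2}\le\frac{1-\gamma}{(1-\gamma/4)^2}\le1-\frac\gamma2,
\]
and so $\chi'(w)\ge\gamma/2$. This range contains every $w$ with $|w-u|\le2|y-\chi(u)|/\gamma$. Hence it contains a solution $w$ of $\chi(w)=y$.

Put $b_i=a_i/(1+wa_i)$. Then $|b_i|\le2h$, $\sum b_i^2\le1-\gamma/2$ and $y-w=\sum b_i$. By \eqref{e:inv} with $z=w+\mathrm it$, the number $F(y)$ is a positive multiple of $\int g(t)\cos\Theta(t)\dd t$, where
\[
g(t)=e^{-t^2/2}\prod_i(1+t^2b_i^2)^{1/2},\qquad \Theta(t)=\sum_i\big(\arctan(tb_i)-tb_i\big).
\]
We have $e^{-t^2/2}\le g(t)\le e^{-\gamma t^2/4}$ and $|\Theta(t)|\le\sum|tb_i|^3/3\le h|t|^3$. The integral is therefore at least $\sqrt{2\pi}-\frac{h^2}2\int t^6e^{-\gamma t^2/4}\dd t$. This is positive if $c_*$ is small enough.

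(ii) Apply \eqref{e:inv} and \eqref{e:elem} with $u=(y-\chi(0))/2$ to get $|F(y)|\le Ce^{-(y-\chi(0))^2/4}$. By (i) with $u=0$, the indicator of $\{F(y)<0\}$ is at most $\{h(1+|y-\chi(0)|)/c_*\}^p$. Multiply these two bounds and integrate.
\end{proof}

We now connect the estimators to the Poisson model. In the proofs, we extend the sample to an infinite i.i.d.\ sequence and use \eqref{e:F} for every value of $N$. This changes any probability by at most
\begin{equation}\label{e:over}
\PP(N>n-n_0)\le e^{-cn}.
\end{equation}

\begin{lem}\label{lem:red}
Given the first $n_0$ observations, the $a_i$ form a Poisson process with
\[
\delta=\frac{\sqrt n(\mu-m)}{s},\qquad W=\frac{n(\sigma^2+(m-\mu)^2)}{\lambda s^2},\qquad\text{and}\qquad T_n=\frac{s}{\hat v}\,(Y-\delta).
\]
If $|m-\mu|\le\gamma\sigma$ and $s^2\ge(1+\eta)(1-\gamma)\sigma^2$, then $W\le1-2\gamma$, and
\[
\int f(|a|)\dd\nu\le n\,\E f(2\zeta/\sqrt n)\qquad\text{for every nondecreasing } f\ge0.
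\]
\end{lem}

\begin{proof}
The intensity is $\lambda$ times the conditional law of $a_1$, which gives $\delta$ and $W$. The formula for $T_n$ follows from \eqref{e:theta}. Since $\gamma\le1/20$,
\[
(1-2\gamma)^2(1-\gamma)(1+20\gamma)\ge(1-5\gamma)(1+20\gamma)\ge1+\gamma^2,
\]
which gives $W\le1-2\gamma$. Finally, $s\ge\sigma$ and $\lambda\ge n/2$ imply $|a_1|\le2(1+|X_{n_0+1}-\mu|/\sigma)/\sqrt n$.
\end{proof}

Replacing each $a_i$ by $-a_i$ replaces $F(y)$ by $F(-y)$, and it reflects the law of $Y$ in both constructions. It therefore suffices to treat upper tails.

\section{Oracle estimation}\label{s:oracle}

\subsection{The strategy for the proof of Theorem \ref{thm:oracle}}

We first work in the Poisson model with $W,W_0\in[0,1-2\gamma]$. Put
\[
V=\frac{1+W}2,\qquad \rho=\sqrt{\frac{1-W_0}{1-W}},\qquad \Delta=|W-W_0|,
\]
\[
L(x)=\int a^2\min\big\{(1+x)^2,\ \log(1+(1+x)|a|)\big\}\dd\nu .
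\]
Let $M(y)=\int_y^\infty G$, and let $S(y)$ be the probability that $Y>y$ given the points. By Lemma \ref{lem:mom}, $\E G$ is $\rho$ times the $N(\delta,V)$ density. Hence
\begin{equation}\label{e:exact}
\E M(\delta+x\sqrt V)=\rho\,\bPhi(x)\quad\text{for every }x,\qquad |\rho-1|\le C\Delta .
\end{equation}
Before its mass is corrected, then, $G$ has exactly Gaussian tails on average. It remains to control $S-M$.

The correction adds or removes mass $|Z-1|$. Also, \eqref{e:Planch} with $u=0$ gives
\begin{equation}\label{e:Z}
Z=\sqrt{\frac{1-W_0}{\pi}}\int e^{-t^2}\prod_i(1+t^2a_i^2)\dd t\ge\sqrt{1-W_0}\ge2\gamma .
\end{equation}
If $M(y)\le\gamma$, then $M(y)\le\min\{Z,1\}/2$, and the correction does not touch $(y,\infty)$. Otherwise $|S(y)-M(y)|\le\max\{1,M(y)\}\le M(y)/\gamma$. Therefore
\begin{equation}\label{e:SM}
|S(y)-M(y)|\le\min\big\{|Z-1|,\ \gamma^{-1}M(y)\mathbf 1_{\{M(y)>\gamma\}}\big\}.
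\end{equation}
We use the first bound near the centre and the second in the tail.

\begin{lem}\label{lem:centre}
$\E|Z-1|\le C\big(\sqrt{L(0)}+\Delta\big)$.
\end{lem}

\begin{lem}\label{lem:tail}
There are $x_0,c,C>0$ such that, if $x\ge x_0$, $L(x)\le c$ and $y=\delta+x\sqrt V$, then
\[
\E\big[M(y)\mathbf 1_{\{M(y)>\gamma\}}\big]\le C\big(e^{-cx^2}+L(x)\big)\bPhi(x).
\]
\end{lem}

These lemmas are proved in the next two subsections.

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
\emph{Step 1: the Poisson model.} Suppose that $D=L(x)+\Delta$ is small. If $x^2\le\frac14\log(1/D)$, then $\bPhi(x)\ge ce^{-x^2}\ge cD^{1/4}$, and we use Lemma \ref{lem:centre}. Otherwise $x\ge x_0$, and we use Lemma \ref{lem:tail}. With \eqref{e:exact} and \eqref{e:SM}, both cases give
\begin{equation}\label{e:step1}
\Big|\frac{\PP(Y>\delta+x\sqrt V)}{\bPhi(x)}-1\Big|\le C\big(L(x)+\Delta\big)^c
\end{equation}
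for some $c\in(0,1]$.

Let $V_0=(1+W_0)/2$ and $x'=x\sqrt{V_0/V}$. Then $x'\le2x$, $|x'-x|\le C\Delta x$ and $L(x')\le4L(x)$. By \eqref{e:Mills}, $|\log(\bPhi(x')/\bPhi(x))|\le C\Delta(1+x)^2$. Applying \eqref{e:step1} at $x'$, we obtain
\begin{equation}\label{e:step1b}
\Big|\frac{\PP(Y>\delta+x\sqrt{V_0})}{\bPhi(x)}-1\Big|\le C\big\{(L(x)+\Delta)^c+\Delta(1+x)^2\big\}e^{C\Delta(1+x)^2},
\end{equation}
provided that $L(x)+\Delta$ is at most a constant $c_0>0$.

\emph{Step 2: the centre $m$.} By scaling, take $\sigma_0=1$. Put $K=L_n(x)+\omega(1+x)^2$, and assume that $K$ is small. In particular $\omega\le\gamma$. Since $\zeta\ge1$, we have $K\ge\min\{1,\log(1+(1+x)/\sqrt n)\}$, and hence
\begin{equation}\label{e:xK}
(1+x)/\sqrt n\le2K .
\end{equation}

Each block mean used in $m_k$ has variance at most $4k/n_0$. The inequalities of Chebyshev and Hoeffding give $\PP(\mu\notin I_k)\le e^{-k/8}$. If $\mu\in\bigcap_{j\ge k}I_j$, then $m\in I_k$. Therefore
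\[
\PP\big(|m-\mu|>8\sqrt{k/n_0}\big)\le\sum_{j\ge k}e^{-j/8}\le9e^{-k/8}.
\]
For $U=\sqrt n\,|m-\mu|$, this implies
\begin{equation}\label{e:U}
\PP(U>t)\le Ce^{-ct^2},\qquad 0\le t\le\sqrt n .
\end{equation}

\emph{Step 3: averaging over $m$.} Fix $c_1\in(0,\gamma/2]$ with $c_1^2\le c_0/2$. On the event $\{U\le c_1\sqrt n\}$, Lemma \ref{lem:red} gives
\[
W\le1-2\gamma,\qquad L(x)\le CL_n(x),\qquad \Delta\le\omega+U^2/n,\qquad T_n=(Y-\delta)/\sqrt{V_0}.
\]
The same calculation gives $W_0\le1-2\gamma$. Thus \eqref{e:step1b} applies conditionally when $K$ is small. By \eqref{e:xK}, $\Delta(1+x)^2\le K+4K^2U^2$. The conditional relative error is therefore at most
\[
CK^c(1+U^2)\,e^{CK^2U^2}.
\]
By \eqref{e:U}, its expectation over $\{U\le c_1\sqrt n\}$ is at most $CK^c$ when $K$ is small.

The complementary event and the event in \eqref{e:over} have total probability at most $Ce^{-c_2n}$. By \eqref{e:xK}, $\bPhi(x)\ge ce^{-4K^2n}$. For small $K$, these events add at most $Ce^{-c_2n/2}\le C/\sqrt n\le CK$ to the relative error.
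\end{proof}

\subsection{Proof of Lemma \ref{lem:centre}}

\begin{proof}
Put $Q_t=e^{-t^2W}\prod_i(1+t^2a_i^2)$. By (P1), $\E Q_t=1$ and $\E\sqrt{Q_t}=e^{-h_t/2}$, where
\[
h_t=\int\big(\sqrt{1+t^2a^2}-1\big)^2\dd\nu\le\int\min\{t^2a^2,t^4a^4\}\dd\nu\le C(1+t^4)L(0).
\]
Apply the Cauchy--Schwarz inequality to $|Q_t-1|=|\sqrt{Q_t}-1|(\sqrt{Q_t}+1)$. This gives
\[
\E|Q_t-1|\le2\sqrt{1-e^{-h_t}}\le2\sqrt{h_t}.
\]
Hence \eqref{e:Z} yields
\[
\E|Z-\rho|\le\int e^{-(1-W)t^2}\,\E|Q_t-1|\dd t\le C\sqrt{L(0)}.
\]
It remains to recall that $|\rho-1|\le C\Delta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:tail}}

\begin{proof}
Take $x_0\ge2$ and put $u=x/(2\sqrt V)$. Then
\[
1\le x/2\le u\le x,\qquad y=\delta+(1+W)u,\qquad (1+W)u^2=x^2/2 .
\]
Let $r=\gamma/(16u)$. Call a point \emph{small} if $|a|\le r$, and \emph{large} otherwise. Define
\[
\mathcal E_1=\Big\{\sum_{\rm small}a_i^2\le1-\gamma,\ \ \sum_{\rm small}a_i\le y-\gamma u\Big\},\qquad
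\mathcal E_2=\Big\{\sum_{\rm large}\log(1+u|a_i|)\le\frac{\gamma^2u^2}{16}\Big\}.
\]
The lemma follows from three claims.

\smallskip
\textbf{Claim 1.} \emph{If $x_0$ is large enough, then $M(y)\le\gamma$ on $\mathcal E_1\cap\mathcal E_2$.}

For any $u'\ge0$ and $z'=u'+\mathrm it$, identity \eqref{e:Planch} gives
\begin{equation}\label{e:Chern}
M(y)\le\int e^{2u'(y'-y)}G(y')\dd y'\le\int e^{-2u'y+u'^2-t^2}\prod_i|1+z'a_i|^2\dd t .
\end{equation}
Choose $u'=\gamma u/2$. By \eqref{e:elem}, the product over the small points is at most
\[
\exp\big(2u'(y-\gamma u)+(1-\gamma)(u'^2+t^2)\big).
\]
Bernoulli's inequality gives $|1+z'a|\le1+(u+|t|)|a|\le(1+u|a|)^{1+|t|/u}$. So the product over the large points is at most $\exp(\gamma^2(u^2+u|t|)/8)$. Consequently,
\[
M(y)\le e^{-3\gamma^2u^2/8}\int e^{-\gamma t^2+\gamma^2u|t|/8}\dd t\le Ce^{-\gamma^2u^2/4},
\]
which proves the claim.

\smallskip
\textbf{Claim 2.} \emph{If $L(x)$ is small enough, then $\E[M(y)\mathbf 1_{\mathcal E_1^c}]\le Ce^{-cx^2}\bPhi(x)$.}

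Let $z=u+\mathrm it$, and let $\PP_z$ be the Poisson law with intensity $|1+za|^2\nu$. By \eqref{e:Chern} with $u'=u$ and by (P1),
\begin{equation}\label{e:tilt2}
\E\big[M(y)\mathbf 1_{\mathcal E_1^c}\big]\le e^{-x^2/2}\int e^{-(1-W)t^2}\,\PP_z(\mathcal E_1^c)\dd t .
\end{equation}
The range $|t|>u$ contributes at most $Ce^{-\gamma u^2}$ to the integral.

Let $|t|\le u$. On the small points, $|1+za|^2\le1+\gamma/4$. Hence $\E_z\sum_{\rm small}a_i^2\le1-3\gamma/2$. Moreover, $\int_{|a|>r}|a|\dd\nu\le r^{-1}\int_{|a|>r}a^2\dd\nu\le CuL(x)$, and therefore
\begin{align*}
\E_z\sum_{\rm small}a_i&=\int_{|a|\le r}\big(a+2ua^2+|z|^2a^3\big)\dd\nu\\
&\le\delta+CuL(x)+2uW+\frac{\gamma u}8\le y-\frac{3\gamma u}2 .
\end{align*}
The last step uses $y-\delta-2uW=(1-W)u\ge2\gamma u$ and the smallness of $L(x)$.

Now apply Bernstein's inequality under $\PP_z$. The sum of squares has variance at most $r^2$ and terms at most $r^2$, and it must deviate by $\gamma/2$. The linear sum has variance at most $1$ and terms at most $r$ in absolute value, and it must deviate by $\gamma u/2$. Thus $\PP_z(\mathcal E_1^c)\le2e^{-cu^2}$. The claim follows from \eqref{e:tilt2} and \eqref{e:Mills}, after decreasing $c$.

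\smallskip
\textbf{Claim 3.} \emph{$\E[M(y)\mathbf 1_{\mathcal E_2^c}]\le CL(x)\bPhi(x)$.}

We have $\mathbf 1_{\mathcal E_2^c}\le\sum_if(a_i)$, where
\[
f(a)=\mathbf 1_{\{|a|>r\}}\min\Big\{1,\ \frac{16\log(1+u|a|)}{\gamma^2u^2}\Big\}.
\]
Adding a point $a$ replaces $F$ by $F-aF'$. By Lemma \ref{lem:mom},
\[
\E M(y)^{+a}\le C\int_x^\infty\big(1+a^2(1+t^2)\big)\phi(t)\dd t\le C(1+u^2a^2)\bPhi(x).
\]
For $|a|>r$ we have $1+u^2a^2\le Cu^2a^2$. Mecke's formula now gives
\[
\E\big[M(y)\mathbf 1_{\mathcal E_2^c}\big]\le C\bPhi(x)\int u^2a^2f(a)\dd\nu\le CL(x)\bPhi(x).\qedhere
\]
\end{proof}

\section{Tuning-free estimation}\label{s:free}

\subsection{The strategy for the proof of Theorem \ref{thm:free}}

By Lemma \ref{lem:mom}, $F$ is an unbiased estimator of the $N(\delta,1)$ density for every $W\le1-2\gamma$. The only error comes from replacing $F$ by $\tilde F$, and the next lemma bounds it.

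\begin{lem}\label{lem:free}
In the Poisson model, let $W\le1-2\gamma$, $x\ge0$, $u=1+x$ and $\ell=\int\min\{|ua|,|ua|^p\}\dd\nu$. For $w\ge0$ and $y=\delta+x+w$,
\[
\E|\tilde F(y)-F(y)|\le C\ell e^{C\ell}\,\phi(x)\,(1+w)^pe^{-uw}.
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:free}]
The weak law of large numbers holds uniformly over uniformly integrable families. So for large $n$, with probability at least $3/4$, a block has mean within $\gamma\sigma$ of $\mu$ and empirical variance within $\gamma\sigma^2$ of $\sigma^2$. By Hoeffding's inequality, the event
\[
|m-\mu|\le\gamma\sigma,\qquad |s_0^2-\sigma^2|\le\gamma\sigma^2
\]
has probability at least $1-e^{-cn/\log n}$. On this event $\sigma\le\hat v\le(1+\eta)\sigma$. Lemma \ref{lem:red} then gives $W\le1-2\gamma$, $\ell\le2^pJ_n(x)$ and $T_n=Y-\delta$.

Given the first $n_0$ observations, $Y$ has density $\E\tilde F$. Integrate the bound of Lemma \ref{lem:free} over $w\ge0$, and do the same for the lower tail. By \eqref{e:Mills}, on the event above the conditional probability of $\{T_n\in B\}$ differs from $\int_B\phi$ by at most
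\[
C\ell e^{C\ell}\,\frac{\phi(x)}{1+x}\le C\ell e^{C\ell}\,\bPhi(x).
\]
The exceptional events, including the one in \eqref{e:over}, have probability at most $2e^{-cn/\log n}$. For large $n$ and $x\le\sqrt n/\log n$, this is at most $n^{1-p/2}\bPhi(x)\le J_n(x)\bPhi(x)$. The theorem follows, since $te^t\le e^{2t}-1$ for $t\ge0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:free}}

\begin{proof}
For $0<r\le1/u$, the definition of $\ell$ gives
\begin{equation}\label{e:lr}
\ell_r:=\int_{|a|>r}\frac{|a|}r\dd\nu+\int_{|a|\le r}\frac{|a|^p}{r^p}\dd\nu\le(ur)^{-p}\ell .
\end{equation}
Also $\ell\le u^2W\le u^2$.

Put $H=1$ if $F(y)\le0$, and $H=\min\{1,\int F^-\}$ otherwise. Since $\int F^+=1+\int F^-$, we have $|\tilde F(y)-F(y)|\le|F(y)|H$. Let $z=u+\mathrm it$. In this proof, $\E_z$ and $\PP_z$ refer to the intensity $\nu_z=|1+za|\,\nu$. By \eqref{e:inv} and (P1),
\begin{equation}\label{e:tilt1}
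\E\big[|F(y)|H\big]\le C\phi(x)e^{-uw}\int e^{-t^2/2+\Lambda(t)}\,\E_zH\dd t,\qquad
\Lambda(t)=\int\big(|1+za|-1-ua\big)\dd\nu .
\end{equation}
Here we used $-ux+u^2/2=(1-x^2)/2$. The lemma follows from \eqref{e:tilt1} and two claims.

\smallskip
\textbf{Claim 1.} $-t^2/2+\Lambda(t)\le-\gamma t^2/4+C\ell$.

For $|a|\le\gamma/u$, the integrand in $\Lambda$ is at most $t^2a^2/(2(1-\gamma))$. These points contribute at most $(1-\gamma)t^2/2$. For the other points, the integrand is at most $(2u+|t|)|a|$. By \eqref{e:lr}, they contribute at most
\[
\frac{C(2u+|t|)\ell}{u}\le C\ell+\frac{\gamma t^2}4+\frac{C\ell^2}{u^2}\le C\ell+\frac{\gamma t^2}4 .
\]

\smallskip
\textbf{Claim 2.} $\E_zH\le C\ell\,(1+|t|)^{2p}(1+w)^p$.

Let $r=\min\{c_*,\gamma/2\}/|z|$, and call a point small if $|a|\le r$. By \eqref{e:lr}, $\ell_r\le C\ell(1+|t|)^p$. Since $H\le1$, we may assume that $\ell_r\le1$. Put
\[
Q=\sum_{\rm small}a_i^2,\qquad \Xi=y-u-\sum_{\rm small}\frac{a_i}{1+ua_i}.
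\]
The two parts of Lemma \ref{lem:pos} together give
\begin{equation}\label{e:H}
H\le\mathbf 1_{\{\text{some }|a_i|>r\}}+\mathbf 1_{\{Q>1-\gamma\}}+C(1+|\Xi|)^p\sum_{\rm small}|a_i|^p .
\end{equation}
The first term has $\PP_z$-expectation at most $\int_{|a|>r}(1+|z||a|)\dd\nu\le2\ell_r$.

On the small points $\nu_z\le(1+\gamma/2)\nu$. Hence $\E_zQ\le1-3\gamma/2$ and $\int_{|a|\le r}|a|^p\dd\nu_z\le2\ell_r$. Take $q=\max\{2,p-2\}$, so that $2q\ge p$. The inequalities of Markov and Rosenthal give
\[
\PP_z(Q>1-\gamma)\le C\int_{|a|\le r}|a|^{2q}\dd\nu_z+C\Big(\int_{|a|\le r}a^4\dd\nu_z\Big)^{q/2}\le C\ell_r .
\]
For $p\le4$, the last step uses $a^4\le|a|^p$. For $p>4$, it uses H\"older's inequality in the form $\int a^4\le(\int|a|^p)^{2/(p-2)}(\int a^2)^{(p-4)/(p-2)}$.

For the third term in \eqref{e:H}, note that $1\le|1+za|/(1+ua)\le1+2|t||a|$ on the small points. Also $y-u=\delta+w-1$ and $\int_{|a|>r}|a|\dd\nu\le r\ell_r\le1$. Thus $|\E_z\Xi|\le2+w+2|t|$. Rosenthal's inequality gives $\E_z|\Xi-\E_z\Xi|^p\le C$. Adding a small point changes $\Xi$ by at most $1$. By Mecke's formula,
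\[
\E_z\Big[(1+|\Xi|)^p\sum_{\rm small}|a_i|^p\Big]\le2\ell_r\,\E_z(2+|\Xi|)^p\le C\ell_r(1+w+|t|)^p .
\]
Adding the three bounds proves the claim.
\end{proof}

\section{Lower bounds and the attainable zones}\label{s:lower}

\subsection{The strategy for the proof of Theorem \ref{thm:lower}}

A rare negative atom lowers the mean, although most samples do not contain it. We place the atom where the resulting increase in the upper tail of $T_n$ outweighs the probability of seeing it.

Let $A\ge1$, $1\le x\le\sqrt n$ and $0\le w\le x^{-2}$. Put
\[
b=4A\sqrt n/x,\qquad q=w/b^2 .
\]
Let $P_0$ be uniform on $\{-1,1\}$, and let $P_1$ be $(1-q)P_0$ plus an atom of mass $q$ at $-b$. The law $P_1$ has mean $-qb\in[-1/4,0]$ and variance $(1-q)(1+w)\in[1,1+w]$. Under $P_1$ we have $|\xi|\le1+qb$ at the atoms $\pm1$, and $|\xi|\le b$ at the third atom. Hence both laws satisfy
\begin{equation}\label{e:member}
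\E|\xi|^{2\beta}\le1+4^{\beta}wb^{2\beta-2},\qquad
\E\,\xi^2(\log^+|\xi|)^\alpha\le2(w/b)^\alpha+w(\log b)^\alpha .
\end{equation}
The first bound uses $(1+t)^{2\beta}\le1+(4^\beta-1)t$ for $t\in[0,1]$.

\begin{lem}\label{lem:two}
Every joint estimator satisfies
\[
\max_{j=0,1}\ \sup_{0\le t\le x}R_n(t;P_j)+\frac{\PP_{P_0}(\hat v>A)}{\bPhi(x)}\ge\frac{wx^2}{32A^2}.
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $w=\min\{x^{-2},\ \omega,\ (\kappa-1)4^{-\beta}b^{2-2\beta}\}$. By \eqref{e:member}, both $P_0$ and $P_1$ belong to $\mathcal P$. Now apply Lemma \ref{lem:two}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:two}}

\begin{proof}
Write $R$ and $R'$ for the two terms on the left, and assume that $R\le1$. Put $h=nq=wx^2/(16A^2)\le1/16$. The product measures satisfy $P_1^n\ge(1-q)^nP_0^n\ge(1-h)P_0^n$. On the event $\{\hat v\le A\}$,
\[
\frac{\sqrt n(\hat\theta+qb)}{\hat v}\ge\frac{\sqrt n\,\hat\theta}{\hat v}+\frac{4h}x .
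\]
Since $4h/x\le x$, \eqref{e:Mills} gives $\bPhi(x-4h/x)\ge\bPhi(x)+4h\phi(x)/x\ge(1+4h)\bPhi(x)$. It follows that
\[
1+R\ge\frac{\PP_{P_1}(T_n>x)}{\bPhi(x)}\ge(1-h)\big[(1-R)(1+4h)-R'\big]\ge(1+2h)(1-R)-R'.
\]
Thus $(2+2h)R+R'\ge2h$, and so $R+R'\ge h/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Constants may now depend on $\mathcal M$. The functions $L_n$ and $J_n$ are nondecreasing. We write $u=1+x_n$.

\emph{Sufficiency.} In (a) and (b), split the integers $n$ into two subsequences according to which term attains the minimum.

On the subsequence where $\omega_n$ attains it, use Theorem \ref{thm:oracle} with $\sigma_0=1$. In both cases $\zeta^2\log(1+\zeta)$ is uniformly integrable over $\mathcal M$. For $u\le\sqrt n$ and any $t>0$,
\[
L_n(x_n)\le\frac{4ut}{\sqrt n}+\E\big[\zeta^2\log(1+\zeta)\mathbf 1_{\{\zeta>t\}}\big].
\]
Since $u=o(\sqrt n)$, we get $L_n(x_n)\to0$ uniformly over $\mathcal M$. Also $\omega_nu^2\to0$, and $\hat v\le(1+\eta)\sigma$ for large $n$. This proves \eqref{e:attain}.

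On the other subsequence, and for all $n$ in (c), use Theorem \ref{thm:free}. There $x_n\le\sqrt n/\log n$ for large $n$, so the second condition in \eqref{e:attain} holds. In (a), $J_n(x_n)\to0$ by \eqref{e:Jpow}. In (b) and (c), take $p=3$ and split the expectation at $\zeta=n^{1/4}$:
\[
J_n(x_n)\le u^2\,\E\big[\zeta^2\min\{1,u\zeta/\sqrt n\}\big]\le4u^3n^{-1/4}+Cu^2(\log n)^{-\alpha}\to0 .
\]

\emph{Necessity of $x_n=o(\sqrt n)$.} Suppose that $x_n\ge t\sqrt n$ along a subsequence, where $t>0$ may be taken small. Let $P_\pm$ be the laws on $\{-\sqrt{1+t^2},\sqrt{1+t^2}\}$ with means $\pm t$. They have variance one, and they belong to $\mathcal M$ when $t$ is small. Consider the samples in which a given one of the two values occurs $\lfloor n/2\rfloor$ times. Their contribution to the overlap of $P_+^n$ and $P_-^n$ gives
\[
\PP_{P_-}(\hat\theta\ge0)+\PP_{P_+}(\hat\theta\le0)\ge\frac{c}{n+1}\,(1+t^2)^{-n/2}.
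\]
On either event, $\hat v\le1+\eta$ implies $|T_n|>t\sqrt n/(1+2\eta)$. By \eqref{e:attain}, the left side is at most $C\exp(-nt^2/(2(1+2\eta)^2))$. Since $\log(1+t^2)<t^2$, this is a contradiction for small $\eta$. From now on we may assume that $1\le x_n\le\sqrt n$.

\emph{Necessity in (a) and (b).} In (a), apply Theorem \ref{thm:lower} with $A=2$ and $x=x_n$. Note that $x^{2\beta}n^{1-\beta}=(x^2n^{-(\beta-1)/\beta})^\beta$.

In (b), apply Lemma \ref{lem:two} with $A=2$, $x=x_n$ and
\[
w=c\min\{x_n^{-2},\ \omega_n,\ (\log n)^{-\alpha}\}.
\]
By \eqref{e:member}, $P_0$ and $P_1$ belong to $\mathcal P_n$ for small $c$ and large $n$. Hence \eqref{e:attain} forces $wx_n^2\to0$, which is the required condition.

\emph{Necessity in (c).} Here we hide the difference between the two variances in atoms that are almost never observed. Suppose that $x_n^2\ge c_1(\log n)^\alpha$ along a subsequence, with $c_1\in(0,1]$. Take
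\[
A=4,\qquad x^2=c_1(\log n)^\alpha,\qquad w=c(\log n)^{-\alpha}.
\]
Because $\alpha\le1$, we have $x^2\le\log n$, and so $\bPhi(x)\ge1/n$ for large $n$.

Let $\mu_j$ and $\sigma_j^2$ be the mean and variance of $P_j$. Let $P_j'$ be $(1-q_j)P_j$ plus atoms of mass $q_j/2$ at $\mu_j\pm n^2$, where
\[
q_j=\frac{1+w-\sigma_j^2}{n^4-\sigma_j^2}\le\frac{2w}{n^4}.
\]
Then $P_j'$ has mean $\mu_j$ and variance exactly $1+w$. Its logarithmic moment exceeds the bound in \eqref{e:member} by at most $2w(2\log n)^\alpha$. So for small $c$ and large $n$, dividing the observations by $\sqrt{1+w}$ turns $P_0'$ and $P_1'$ into members of $\mathcal M$ with variance one. These belong to $\mathcal P_n$.

If $x_n$ were attainable, rescaling would give estimators with
\[
\max_{j=0,1}\ \sup_{0\le t\le x}R_n(t;P_j')\to0,\qquad \PP_{P_0'}(\hat v>4)=o(\bPhi(x)).
\]
The total variation distance between $(P_j')^n$ and $P_j^n$ is at most $2n^{-3}=o(\bPhi(x))$, and the two laws have the same mean. So the same two relations would hold for $P_0$ and $P_1$. This contradicts Lemma \ref{lem:two}, because $wx^2=cc_1$ is a positive constant.
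\end{proof}

\end{document}
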